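\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bm}{\mathbf m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}\ }

\begin{document}

\title[Universality of the consensus-based minimax algorithm]{Universal dynamics and the limits of propagation of chaos for the consensus-based minimax algorithm}
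\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the consensus-based minimax algorithm of Huang, Qiu and Riedl can reproduce any smooth dynamics that is trapped in a ball. Given a vector field, we build a smooth zero-sum game with a unique, nondegenerate saddle point on which the means of the two populations follow the field to a prescribed accuracy and no consensus forms. This happens once the inverse temperature $\gamma$ and the noise $\sigma$ satisfy $\gamma\sigma^2\ge C$. It lasts forever in the mean-field limit, and for a time $e^{cN}$ with $N$ particles. As a consequence, propagation of chaos can fail at a time of order $\log N$, the earliest order allowed by the classical estimate. For $\gamma\sigma^2\le c$ we prove uniform-in-time propagation of chaos for every Lipschitz game. In the small-noise regime of Bayraktar, Ding, Ekren and Zhou, our constant is $e^{O(\gamma)}$ instead of doubly exponential, and a quartic game shows that this growth is optimal.
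\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a two-player zero-sum game, one player chooses $x$ to lower a cost $\cE(x,y)$ and the other chooses $y$ to raise it. A solution is a \emph{saddle point}, that is, a pair $(x^*,y^*)$ with
\[
\cE(x^*,y)\le\cE(x^*,y^*)\le\cE(x,y^*)\qquad\text{for all }x,y.
\]
A continuous convex-concave cost on compact convex sets has a saddle point \cite{Sion}, and local methods can find it. Without convexity a global search is needed, even when a saddle point is known to exist.

Consensus-based optimization (CBO) \cite{PTTM,CCTT} is a derivative-free global search for minimization problems. Huang, Qiu and Riedl \cite{HQR} adapted it to games by giving each player a population of particles. We study the version with a compact search region used by Bayraktar, Ding, Ekren and Zhou \cite{BDEZ}, who call it the \emph{consensus-based minimax} (CBM) algorithm. It consists of particles $X^1,\dots,X^{N_1}\in\R^{d_1}$ and $Y^1,\dots,Y^{N_2}\in\R^{d_2}$ with
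\begin{equation}\label{eq:cbm}
\begin{aligned}
dX^i_t&=-\lambda_1(X^i_t-m^X_t)\,dt+\sigma_1\phi_1(X^i_t)\diag(X^i_t-m^X_t)\,dW^{X,i}_t,\\
dY^j_t&=-\lambda_2(Y^j_t-m^Y_t)\,dt+\sigma_2\phi_2(Y^j_t)\diag(Y^j_t-m^Y_t)\,dW^{Y,j}_t.
\end{aligned}
\end{equation}
The Brownian motions are independent, $\phi_1,\phi_2$ are cutoff functions, and the initial positions are independent samples of laws $\bar\nu^X_0$ and $\bar\nu^Y_0$. Write $\nu^X_t,\nu^Y_t$ for the empirical measures and $M(\mu)$ for the mean of a measure $\mu$. The \emph{consensus points} are
\begin{equation}\label{eq:consensus}
m^X_t=\frac{\int x\,e^{-\alpha\cE(x,M(\nu^Y_t))}\,\nu^X_t(dx)}{\int e^{-\alpha\cE(x,M(\nu^Y_t))}\,\nu^X_t(dx)},\qquad
m^Y_t=\frac{\int y\,e^{\beta\cE(M(\nu^X_t),y)}\,\nu^Y_t(dy)}{\int e^{\beta\cE(M(\nu^X_t),y)}\,\nu^Y_t(dy)},
\end{equation}
where the inverse temperatures $\alpha,\beta$ are meant to be large.

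\subsection{Main problem and our contributions}

The mean-field limit $(\bar X,\bar Y)$ is obtained by using the laws $\bar\nu^X_t,\bar\nu^Y_t$ in place of the empirical measures. We denote its consensus points by $\bar m^X_t,\bar m^Y_t$. Let $\bar X^i,\bar Y^j$ be copies of it with the same initial positions and Brownian motions as in \eqref{eq:cbm}, and put
\[
\cD^X(t)=\frac1{N_1}\sum_i|X^i_t-\bar X^i_t|^2,\qquad
\cD^Y(t)=\frac1{N_2}\sum_j|Y^j_t-\bar Y^j_t|^2 .
\]
The analysis of the algorithm rests on two questions. Does the mean-field limit reach the saddle point? And does a fixed number of particles approximate that limit for all time, in the sense that
\begin{equation}\label{eq:uit}
\sup_{t\ge0}\E[\cD^X(t)+\cD^Y(t)]\le C_{\rm unif}\,(N_1^{-1}+N_2^{-1})\,?
\end{equation}

Positive answers to the first question are known for well-prepared parameters and initial data \cite{HQR}, and for games whose best responses have a small Lipschitz constant \cite{CHQ}. The bound \eqref{eq:uit} is the main theorem of \cite{BDEZ}, which builds on the results for CBO in \cite{BEZ,GHKV}; see also \cite{HHK}. It requires $\sigma_i^2/\lambda_i$ to be exponentially small in $\alpha$ and $\beta$. Its constant is doubly exponential in $\alpha$ and $\beta$, and the authors ask for an improvement. A different consensus method, for sequential min-max problems, is studied in \cite{BHQ,HW}.

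We determine what can happen beyond this regime, and what \eqref{eq:uit} must cost within it. To summarize the results, take $\alpha=\beta=\gamma$, $\sigma_1=\sigma_2=\sigma$ and $N_1=N_2=N$.
\begin{enumerate}
\item If $\gamma\sigma^2\ge C$, the algorithm is \emph{universal} (Theorem~\ref{th:universal}). Its means can be made to follow any prescribed dynamics, in a game with a unique saddle point and from the uniform initial law. So the zero-sum structure and the existence of a solution place no qualitative restriction on the motion.
\item In the same regime, the particle system can be at distance of order one from its limit by time $C\log N$, for one initial law and every $N$ (Theorem~\ref{th:log}). Following the limit up to time $T$ then takes $e^{cT}$ particles.
\item If $\gamma\sigma^2\le c$, then \eqref{eq:uit} holds for every Lipschitz game (Theorem~\ref{th:upper}). In the regime of \cite{BDEZ}, the best constant grows like $e^{\Theta(\gamma)}$ in the worst case (Theorems~\ref{th:upper} and~\ref{th:lower}).
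\end{enumerate}

For large $\gamma$, each consensus point approximates a best response to the other mean, provided that some particles are near that response. The means then follow the continuous best-response dynamics. The difficulty is to keep particles available forever at a fixed $\gamma$. The noise vanishes on every coordinate hyperplane through the consensus point, and the known lower bounds on local mass \cite{FKR,CHQ} decay exponentially in time.

The main estimate of this paper is a lower bound that does not decay. If each coordinate of the consensus point keeps swinging back and forth, mass can be carried to any target, by moving in each coordinate while the consensus point is on the other side. This mass makes the best responses visible, and in our games the best responses keep the consensus point swinging. The argument applies directly to the finite system. Its test functions are moving versions of those of Fornasier, Klock and Riedl \cite{FKR}.

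Best-response dynamics converges in convex-concave zero-sum games \cite{HS} and can cycle in other games; see \cite{Ghosh} for a recent account. Universality is known for competing species \cite{Smale} and for replicator dynamics \cite{AFP}. Oscillating McKean--Vlasov diffusions appear in \cite{Scheutzow,LP}. The closest nonconvergence result that we know is that of Mourrat and Pillaud-Vivien \cite{MPV}, who construct a solution of the mean-field Langevin descent-ascent flow that circles forever. Their system has a gradient drift and additive noise, and stays close to a cycle of the noiseless flow. In \eqref{eq:cbm} the noiseless system always collapses, so the motion has to sustain the noise on which it depends.

\subsection{Organization of this paper}

Section~\ref{s:main} gives the setting and the four theorems. Section~\ref{s:lemmata} states three estimates on a single population, and Sections~\ref{s:prf-universal}--\ref{s:prf-lower} derive the theorems from them. These estimates are proved in Section~\ref{s:aux}.

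\section{Main results}\label{s:main}

\subsection{Notation and setting of the algorithm}

Let $B(x,r)$ denote a closed Euclidean ball. The search regions are $B_i=B(0,R)\subset\R^{d_i}$, and the initial laws are supported in them. We set
\[
\gamma=\alpha\vee\beta\vee1,\qquad \bar\sigma=\sigma_1\vee\sigma_2,\qquad \lambda_*=\lambda_1\wedge\lambda_2,\qquad N=N_1\wedge N_2 .
\]
The following two conditions are assumed throughout.

\begin{condition}
For $i=1,2$, the function $\phi_i$ is smooth, takes values in $[0,1]$, and vanishes outside $B_i$.
\end{condition}

\begin{condition}
On $B_1\times B_2$ we have $|\cE(x,y)-\cE(x',y')|\le L(|x-x'|+|y-y'|)$.
\end{condition}

\begin{proposition}\label{pr:basic}
The particle system and its mean-field limit have unique global solutions, which stay in $B_1$ and $B_2$. The mean-field laws depend continuously on time and on the initial laws in the $2$-Wasserstein metric. For fixed parameters there is a constant $C$ with $\E[\cD^X(t)+\cD^Y(t)]\le Ce^{Ct}/N$.
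\end{proposition}

These facts are standard; compare \cite[Section 2]{BDEZ}. On the balls, the maps \eqref{eq:consensus} are ratios of integrals of Lipschitz functions, with denominators bounded below. After a truncation outside the balls, the coupling argument of \cite{Sznitman} therefore applies. The balls are invariant because the generator sends $(|x|^2-R^2)_+^3$ to a nonpositive function.

\subsection{Universality}

In this subsection $\lambda_1,\lambda_2>0$ are fixed, $d_1=d_2=d$, and $B=B_1=B_2$. We assume that $\phi_1=\phi_2=1$ near the origin. The games have the form
\begin{equation}\label{eq:game}
\cE(x,y)=|x-x^*|^2-|y-x^*|^2+\Theta(x,y),\qquad |x^*|=R/2,
\end{equation}
where $\Theta$ is smooth, $\Theta(x,y)=-\Theta(y,x)$, and $\Theta$ is supported in $B(0,R/4)^2$. Such a game satisfies the assumptions on the objective in \cite{BDEZ}. Since $\cE(x,x^*)=|x-x^*|^2=-\cE(x^*,x)$, the pair $(x^*,x^*)$ is a saddle point. It is the only one, because saddle points are interchangeable.

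A \emph{target field} is a smooth map $F:\R^n\times\R\to\R^n$, $2\pi$-periodic in its last variable, such that $u\cdot F(u,\vt)<0$ whenever $|u|=1$. It need not depend on $\vt$. An \emph{$\ep$-orbit} of $F$ with speed $\omega$ is a $C^1$ path $(u_t,\vt_t)$ with
\[
|u_t|\le1,\qquad|\dot\vt_t-\omega|\le\ep\omega,\qquad|\dot u_t-\omega F(u_t,\vt_t)|\le\ep\omega .
\]

\begin{theorem}\label{th:universal}
Let $F$ be a target field on $\R^n$, let $d=n+2$, and let $0<\ep<1/2$. There are a game \eqref{eq:game}, an invertible affine map $\iota:\R^n\times\R^2\to\R^d$ with $\iota(0,1,0)=0$, and constants $\omega,\delta,C_*>0$ with the following property. Suppose that
\begin{equation}\label{eq:weak}
\sigma_i^2\le2\lambda_i\quad(i=1,2),\qquad \alpha\sigma_1^2\ge C_*,\qquad\beta\sigma_2^2\ge C_* .
\end{equation}
Suppose also that $\bar\nu^X_0,\bar\nu^Y_0\ge\frac12\Unif(B)$, and that their means lie within $\delta$ of a common point $\iota(u^0,1,0)$ with $|u^0|\le1/2$.
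\begin{enumerate}
\item There is an $\ep$-orbit of $F$ with speed $\omega$, starting within $\ep$ of $(u^0,0)$, such that for all $t\ge0$ each point $P_t\in\{M(\bar\nu^X_t),M(\bar\nu^Y_t),\bar m^X_t,\bar m^Y_t\}$ satisfies
\[
|\iota^{-1}(P_t)-(u_t,\cos\vt_t,\sin\vt_t)|\le\ep,\qquad|P_t|\le R/4 .
\]
The variances of $\bar\nu^X_t$ and $\bar\nu^Y_t$ are at least $c$ for all $t\ge0$.
\item With probability at least $1-Ce^{-cN}$, the same conclusions hold for the particle system on $[0,e^{cN}]$, with a random $\ep$-orbit.
\end{enumerate}
The constants $c,C>0$ may depend on $\sigma_1,\sigma_2$, but not on $\alpha,\beta,N_1,N_2$.
\end{theorem}

The uniform law on $B$ is admissible, with $u^0=0$. A chaotic choice of $F$ gives the next theorem.

\begin{theorem}\label{th:log}
Let $d=4$ and $N_1=N_2=N$. There are a game \eqref{eq:game} and constants $C_*,C,c>0$ with the following property. Whenever \eqref{eq:weak} holds, there is an initial law $\bar\nu^X_0=\bar\nu^Y_0$ on $B$, with density proportional to $1+\eta x_1$ for some $|\eta|\le1/(4R)$, such that for every $N\ge2$,
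\[
\sup_{t\le C\log N}\E\Big[|M(\nu^X_t)-M(\bar\nu^X_t)|^2+|M(\nu^Y_t)-M(\bar\nu^Y_t)|^2\Big]\ge c .
\]
In particular, $\sup_{t\le C\log N}\E[\cD^X(t)+\cD^Y(t)]\ge c/2-2R^2/N$.
\end{theorem}

By Proposition~\ref{pr:basic}, the error tends to zero on horizons that are a small multiple of $\log N$. The order of the time in Theorem~\ref{th:log} is therefore sharp.

\subsection{Propagation of chaos under strong drift}

\begin{theorem}\label{th:upper}
There are constants $c_*,C>0$, depending only on $R$, $L$, $\lambda_i$ and $\|\nabla\phi_i\|_\infty$, such that if $\gamma\bar\sigma^2\le c_*$, then for all initial laws and all $N_1,N_2$,
\[
\sup_{t\ge0}\E[\cD^X(t)+\cD^Y(t)]\le\exp\big(C\gamma+C\gamma^3\bar\sigma^2\big)\,(N_1^{-1}+N_2^{-1}).
\]
\end{theorem}

If also $\gamma^2\bar\sigma^2\le1$, the constant is at most $e^{2C\gamma}$. For large $\alpha=\beta$ this covers the regime of \cite{BDEZ}. Exponential growth cannot be avoided, however small the noise is.

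\begin{theorem}\label{th:lower}
Let $d_1=d_2=R=\lambda_1=\lambda_2=1$, $\bar\sigma\le1$, $\alpha=\beta=\gamma$ and $N_1=N_2=N$. Let both initial laws be uniform on $[-1,1]$, and let
\[
\cE(x,y)=xy(y^2-x^2).
\]
The origin is the only saddle point. There are constants $t_0,c,N_0,\gamma_0>0$, depending only on the cutoffs, such that the following hold.
\begin{enumerate}
\item The mean-field limit finds the saddle point: $\E[\bar X_t^2+\bar Y_t^2]\le e^{-t}$.
\item For $N\ge N_0$ we have $\E\cD^X(t_0)\ge c\min\{1,e^{c\gamma}/N\}-1/N$.
\item Suppose that $\gamma\ge\gamma_0$, $\gamma\bar\sigma^2\le c_*$ and $N_0\le N\le e^{c\gamma}$. With probability at least $c$, each population converges to a point of $[0.9,1]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some consequences and limitations follow.
\begin{enumerate}
\item Take $\alpha=\beta$ and $\sigma_1=\sigma_2$ in the game of Theorem~\ref{th:log}. Then \eqref{eq:uit} holds for all initial laws if $\gamma\bar\sigma^2\le c_*$, and fails for some initial law under \eqref{eq:weak}. The threshold $\bar\sigma^2\asymp1/\gamma$ is thus correct up to constants.
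\item Theorem~\ref{th:universal} shows that the preparation hypotheses of \cite{HQR} and the hypothesis on best responses of \cite{CHQ} cannot simply be dropped. It is also robust. Its proof uses $\cE$ only through the gap \eqref{eq:gap}, so it applies, with a larger $C_*$, to every Lipschitz cost within uniform distance $1/4$ of \eqref{eq:game}.
\item Letting $N\to\infty$ in Theorem~\ref{th:lower}(2) gives $2C_{\rm unif}\ge ce^{c\gamma}-1$. Part (3) shows that this cost affects the output of the algorithm. The saddle point in this example is degenerate.
\item The initial law in Theorem~\ref{th:log} is not explicit and depends on the parameters. We make no claim about the particle system of Theorem~\ref{th:universal} after time $e^{cN}$. We also do not know whether the term $\gamma^3\bar\sigma^2$ in Theorem~\ref{th:upper} is needed.
\end{enumerate}
\end{remark}

\section{Strategies of the proofs}

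We compare the means with the differentiable paths $a,b$ defined by
\begin{equation}\label{eq:ab}
\dot a=\lambda_1(m^X-a),\quad a_0=M(\bar\nu^X_0),\qquad
\dot b=\lambda_2(m^Y-b),\quad b_0=M(\bar\nu^Y_0).
\end{equation}
Their mean-field counterparts are exactly $\bar a_t=M(\bar\nu^X_t)$ and $\bar b_t=M(\bar\nu^Y_t)$.

\subsection{Estimates on a single population}\label{s:lemmata}

The first estimate does not involve the game. Let $B\subset\R^d$ be any ball containing the cube $Q=[-20d-1,20d+1]^d$. Let $\phi$ be a cutoff that equals $1$ on $Q$ and vanishes outside $B$. Consider
\begin{equation}\label{eq:driven}
dX^i_t=-\lambda(X^i_t-m_t)\,dt+\sigma\phi(X^i_t)\diag(X^i_t-m_t)\,dW^i_t,\qquad1\le i\le N,
\end{equation}
where $m$ is \emph{any} continuous adapted process in $B$, and the $X^i_0$ are independent with law $\bar\nu_0\ge\frac12\Unif(B)$. Let $\mu_t$ be the empirical measure, and let $\dot a=\lambda(m-a)$ with $a_0=M(\bar\nu_0)$. The case $N=\infty$ means that $m$ is deterministic and $\mu_t$ is the law of $X^1_t$.

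Divide time into windows $J_k=[kT,(k+1)T]$, $k\ge0$. We say that $m$ \emph{sweeps} $J_k$ if $|m_t|_\infty\le2$ on $J_k$ and, for each coordinate $j$, both sets
\[
\{t\in J_k:m^j_t\ge1/2\},\qquad\{t\in J_k:m^j_t\le-1/2\}
\]
have Lebesgue measure at least $1$.

\begin{lemma}\label{lm:explore}
Let $0<s<1$, let $0<\sigma^2\le2\lambda$, and let $T$ be sufficiently large in terms of $\lambda$ and $B$. There are events $G_k$ with $\P(G_k^c)\le Ce^{-cN}$ such that on $G_k$:
\begin{enumerate}
\item[(a)] $|M(\mu_t)-a_t|\le s$ for all $t\in J_k$;
\item[(b)] if $k\le2$, or if $m$ sweeps $J_{k-3}$, $J_{k-2}$ and $J_{k-1}$, then
\begin{equation}\label{eq:mass}
\mu_t\big(B(x,s/2)\big)\ge e^{-C_0/\sigma^2}\qquad\text{for all }t\in J_k,\ x\in[-2,2]^d .
\end{equation}
\end{enumerate}
The constant $C_0$ depends only on $\lambda,B,s,T$, and $c,C$ depend in addition on $\sigma$. For $N=\infty$ there is no exceptional event.
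\end{lemma}

Part (b) asks nothing of $m$ on the window $J_k$ itself. This allows an induction on $k$.

The second estimate concerns strong drift. For a family $f=(f_i)$ indexed by one population, let $\|f\|_q$ be the $q$-th root of the average of $|f_i|^q$. Fix
\[
p=4+4RL\gamma .
\]
The function $\alpha\cE(\cdot,y)$ oscillates by at most $p/2$ on $B_1$. If the logarithms of probability weights $w_i$ oscillate by at most $p/2$, then $w_i\le e^{p/2}/N_1$, and Jensen's inequality gives
\begin{equation}\label{eq:weights}
\Big(\sum_iw_i|f_i|^2\Big)^{1/2}\le e^{p/(2q)}\|f\|_q\le2\|f\|_q\qquad(q\ge p).
\end{equation}
The same holds for the $Y$-particles and for the mean-field laws. An exponent of this form appears in the moment bounds of \cite{GHKV}. We let $p$ grow with $\gamma$ and use this norm throughout the coupling.

\begin{lemma}\label{lm:moments}
Suppose that $36p\bar\sigma^2\le\lambda_*$, and put $g(t)=e^{-\lambda_*t/2}$. Then
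\[
(\E|\bar X_t-\bar a_t|^p)^{1/p}\vee(\E|\bar Y_t-\bar b_t|^p)^{1/p}\le2Rg(t).
\]
There is a stopping time $\tau$, invariant under relabeling within each population, such that $\P(\tau<\infty)\le N_1^{-1}+N_2^{-1}$ and
\[
\|X_t-a_t\|_p\vee\|Y_t-b_t\|_p\le4Rg(t)\qquad\text{for }t<\tau .
\]
\end{lemma}

The last estimate describes the instability of the quartic game.

\begin{lemma}\label{lm:tilt}
Let $\mu$ be a probability measure on $[-1,1]$ with $\mu([\frac12,1])\ge\frac18$ and $\mu([-1,0])\ge\frac18$. Let $c_1=10^{-4}$, $0<y\le c_1$ and $w(x)=e^{\gamma y(x^3-y^2x)}$. Then
\[
\frac{\int xw\,d\mu}{\int w\,d\mu}-M(\mu)\ge c_1\min\{1,\gamma y\}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:universal}}\label{s:prf-universal}

We treat the particle system and the mean-field limit together, the latter being the case $N=\infty$.

\step{1}{Coordinates and the vector field}
For $(u,v)\in\R^n\times\R^2$, put
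\[
A(u,v)=(v_1+u_1/8,\dots,v_1+u_n/8,\,v_1,\,v_2),\qquad
\iota(u,v)=\rho\,\big(A(u,v)-A(0,1,0)\big).
\]
Choose $\rho>0$ so small that $\rho\,(Q-A(0,1,0))$ lies in $B(0,R/4)$ and in the set where both cutoffs equal $1$. Translations and dilations preserve the form of \eqref{eq:cbm}. For the rest of this proof we describe the point $\rho(\zeta-A(0,1,0))$ by its coordinate $\zeta$. The search region is then a ball of diameter $D=2R/\rho$ containing $Q$, as in Lemma~\ref{lm:explore}. Let $E_0$ denote the function $|x-x^*|^2$ of the original variable, so that $0\le E_0\le4R^2$ on the search region.

Write $v=r(\cos\vt,\sin\vt)$ and
\[
\cK=\{A(u,v):|u|\le1,\ |r-1|\le1/8\}\subset[-5/4,5/4]^d .
\]
Take a compact neighborhood $\cK'\subset[-3/2,3/2]^d$ of $\cK$ on which $v\ne0$. The equations
\[
\dot u=F(u,\vt),\qquad\dot\vt=1,\qquad\dot r=1-r
\]
define a smooth vector field with no zero on $\cK'$. Extend it to a field $V\in C_c^\infty(\R^d;\R^d)$. For a small $\kappa>0$, set
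\[
f(y)=y+\kappa V(y),\qquad s=\kappa^2/4,\qquad\omega=\frac{2\kappa\lambda_1\lambda_2}{\lambda_1+\lambda_2},\qquad\delta=\rho\kappa/2 .
\]
Below, $O(\kappa)$ refers to constants that depend only on $V$ and $A$. For small $\kappa$, the map $f$ is $2$-Lipschitz, moves points by at most $1/2$, and satisfies
\begin{equation}\label{eq:no2cycle}
|f(f(y))-y|=|2\kappa V(y)+O(\kappa^2)|>3s\qquad(y\in\cK').
\end{equation}
Once $\kappa$ is fixed, we choose $T\ge4\pi/\omega$ large enough for Lemma~\ref{lm:explore} to apply to both populations. We let $C_0$ be the larger of the two resulting constants.

\step{2}{The game}
Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $\cK'$ and vanish outside $[-3,3]^d$. Let $\chi_2$ equal $1$ on $B(0,1/2)$ and vanish outside $B(0,1)$. Define
\[
h(x,y)=\chi_1(y)\,\chi_2\Big(\frac{x-f(y)}s\Big),\qquad
\Theta(x,y)=(4R^2+1)\big(h(y,x)-h(x,y)\big).
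\]
The support of $\Theta$ lies in $Q^2$, so $\cE(x,y)=E_0(x)-E_0(y)+\Theta(x,y)$ has the form \eqref{eq:game}.

Let $y\in\cK'$. If $|x-f(y)|\le s$, then \eqref{eq:no2cycle} gives $|f(x)-y|>s$, and so $h(y,x)=0$. Hence
\begin{equation}\label{eq:gap}
\cE(x,y)+E_0(y)\quad
\begin{cases}\le-1&\text{if }|x-f(y)|\le s/2,\\ \ge0&\text{if }|x-f(y)|\ge s.\end{cases}
\end{equation}
Suppose that $y=M(\nu^Y_t)\in\cK'$ and that $\nu^X_t$ satisfies \eqref{eq:mass}. By \eqref{eq:gap}, the normalized weight of $\{|x-f(y)|\ge s\}$ is at most $e^{-\alpha+C_0/\sigma_1^2}$. Choose $C_*=C_0+2(\lambda_1\vee\lambda_2)\log(D/s)$. Then \eqref{eq:weak} gives
\begin{equation}\label{eq:laplace}
|m^X_t-f(M(\nu^Y_t))|\le s+De^{-\alpha+C_0/\sigma_1^2}\le2s .
\end{equation}
Since $\cE(x,y)=-\cE(y,x)$, the same statement holds with the players exchanged.

\step{3}{The motion of the means}
Assume that Lemma~\ref{lm:explore}(a) and \eqref{eq:mass} hold for both populations on an interval $[0,t_*]$. With $a,b$ from \eqref{eq:ab}, put
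\begin{equation}\label{eq:z}
z=\frac{\lambda_2a+\lambda_1b}{\lambda_1+\lambda_2},\qquad w=a-b,
\end{equation}
and let $(u,r,\vt)$ be the coordinates of $z$, with $\vt$ continuous. Initially $|w|\le\kappa$ and $(u,r,\vt)=(u^0,1,0)+O(\kappa)$.

As long as $z\in\cK$ and $|w|\le(\|V\|_\infty+2)\kappa$, both means lie in $\cK'$. Then \eqref{eq:laplace} and part (a) give
\[
m^X=f(b)+e_1,\qquad m^Y=f(a)+e_2,\qquad|e_1|,|e_2|\le4s=\kappa^2 .
\]
Substituting into \eqref{eq:ab}, we obtain
\begin{align*}
\dot w&=-(\lambda_1+\lambda_2)w+\lambda_1(\kappa V(b)+e_1)-\lambda_2(\kappa V(a)+e_2),\\
\dot z&=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\big(\kappa V(a)+\kappa V(b)+e_1+e_2\big)=\omega\big(V(z)+O(\kappa)\big).
\end{align*}
The first equation keeps $|w|\le(\|V\|_\infty+1)\kappa$. The second reads
\[
\dot u=\omega(F(u,\vt)+O(\kappa)),\qquad\dot\vt=\omega(1+O(\kappa)),\qquad\dot r=\omega(1-r+O(\kappa)).
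\]
Thus $r=1+O(\kappa)$. For small $\kappa$ the path $u$ cannot reach the unit sphere, because $F$ points strictly inward there. By continuity, the two restrictions on $z$ and $w$ hold on all of $[0,t_*]$.

Both means and both consensus points equal $z+O(\kappa)$. For small $\kappa$, they therefore satisfy the bounds of the theorem on $[0,t_*]$, and $(u,\vt)$ is an $\ep$-orbit. The variance bound follows from \eqref{eq:mass} at two distinct points.

\step{4}{The consensus points sweep}
On $[0,t_*]$, each coordinate of $m^X$ and $m^Y$ is within $1/8+O(\kappa)$ of $\cos\vt$ or of $\sin\vt$. It is at least $1/2$ when that function is at least $2/3$, and at most $-1/2$ when that function is at most $-2/3$. Each of these conditions defines an arc of length greater than $1$.

We have $\omega/2\le\dot\vt\le2\omega$, and we may assume $\omega\le1/2$. Each window thus contains a full turn of $\vt$, during which a time at least $1/(2\omega)\ge1$ is spent in each arc. Hence $m^X$ and $m^Y$ sweep every window contained in $[0,t_*]$.

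\step{5}{Summary}
Work on the events $G_0,\dots,G_k$ of both populations. The bound \eqref{eq:mass} holds on the windows with index at most $2$. If it holds on $J_0,\dots,J_{l-1}$, where $3\le l\le k$, then both consensus points sweep those windows by Step 4. Lemma~\ref{lm:explore}(b) then gives \eqref{eq:mass} on $J_l$. By induction, Step 3 applies with $t_*=(k+1)T$.

For $N=\infty$ this proves part (1). For finite $N$, the exceptional probability is at most $2(k+1)Ce^{-cN}$. Taking $k=\lfloor e^{cN/2}/T\rfloor$ and renaming the constants proves part (2). \qed

\subsection{Proof of Theorem~\ref{th:log}}

We produce exponentially many mean-field trajectories that separate from one another, although their initial laws cannot be distinguished from $N$ samples.

\step{1}{A chaotic target field}
We use Branicky's device for iterating a map with two registers \cite{Branicky}. Let $S(x)=\frac14\sin(8\pi x)$. Let $\Lambda\ge0$ be smooth and $2\pi$-periodic, with $\Lambda=0$ on $[\pi,2\pi]$ and $\int_0^\pi\Lambda=10$. Take a target field on $\R^2$ that is given for $|u|\le3/4$ by
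\[
F(u,\vt)=\big(\Lambda(\vt+\pi)(u_2-u_1),\ \Lambda(\vt)(S(u_1)-u_2)\big).
\]
Consider an exact solution of $du/d\vt=F$ with $|u(0)|_\infty\le0.3$. During the first half turn, $u_1$ is constant and $u_2$ relaxes toward $S(u_1)$. During the second, $u_2$ is constant and $u_1$ relaxes toward $u_2$. The solution stays in $\{|u|_\infty\le0.3\}$, and both components of $u(2\pi)$ are within $2e^{-10}$ of $S(u_1(0))$.

By Gr\"onwall's inequality we can fix $\ep$ so that, for any $\ep$-orbit starting a turn in this square, both components end the turn within $1/32$ of $S(u_1)$, evaluated at its start. In particular they are again in the square. Apply Theorem~\ref{th:universal} with this $F$ and this $\ep$.

For $\theta\in[-\frac14,\frac14]$, start both populations from the law
\[
\mu_\theta=(1+\theta\eta_0x_1)\Unif(B),\qquad\eta_0=\frac{(d+2)\rho}{8R^2}\le\frac1R ,
\]
in the original coordinates. Its mean is $\iota((\theta,0),1,0)$, so it is admissible. Let $\bm_t(\theta)$ be the pair of mean-field means, and let $(u,\vt)$ be the $\ep$-orbit read off from \eqref{eq:z}. It starts at $((\theta,0),0)$. Let $U_k(\theta)$ be the value of $u_1$ at the time when $\vt=2\pi k$; this time is at most $4\pi k/\omega$. Proposition~\ref{pr:basic} and the bound $\dot\vt\ge\omega/2$ show that $U_k$ is continuous. Moreover,
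\begin{equation}\label{eq:pseudo}
U_0(\theta)=\theta,\qquad|U_{k+1}(\theta)-S(U_k(\theta))|\le1/32 .
\end{equation}

\step{2}{Splitting intervals}
Say that a compact interval $I$ of parameters has \emph{level} $k$ if $U_k(I)\supset[-\frac3{16},\frac3{16}]$. By continuity, it then contains disjoint compact intervals $I^\pm$ with $U_k(I^\pm)=\pm[\frac1{16},\frac3{16}]$. The map $S$ takes both values $\frac14$ and $-\frac14$ on each of these images. By \eqref{eq:pseudo}, both $I^+$ and $I^-$ have level $k+1$.

There is a constant $c_0>0$, depending only on the construction, such that for $\theta\in I^+$ and $\theta'\in I^-$,
\begin{equation}\label{eq:separate}
|\bm_t(\theta)-\bm_t(\theta')|\ge2c_0\qquad\text{for some }t\le4\pi k/\omega .
\end{equation}
Indeed, otherwise the two paths $z$ stay within $Cc_0$ of each other up to that time. So do the two paths $u$, and so do the two continuous angles, which both start at $0$. Since $du/d\vt$ is bounded, we get $|U_k(\theta)-U_k(\theta')|\le C'c_0$. For small $c_0$ this contradicts $|U_k(\theta)-U_k(\theta')|\ge1/8$.

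Splitting $l$ times gives $2^l$ disjoint subintervals of level $k+l$. Points in different subintervals satisfy the inequality in \eqref{eq:separate} at some time $t\le4\pi(k+l)/\omega$.

\step{3}{Indistinguishable initial laws}
Let $\P_\theta$ be the law of the particle system, and let $\bm^N_t$ be its pair of empirical means. The relative entropy of $\mu_{\theta'}$ with respect to $\mu_\theta$ is at most their $\chi^2$-divergence, which is at most $2|\theta-\theta'|^2$. The parameter enters the system only through the $2N$ initial positions. Pinsker's inequality therefore gives, for every event $H$,
\begin{equation}\label{eq:tv}
|\P_\theta(H)-\P_{\theta'}(H)|\le\sqrt{2N}\,|\theta-\theta'| .
\end{equation}

\step{4}{One parameter for all $N$}
We iterate Le Cam's two-point argument \cite[Chapter 2]{Tsybakov}. Put $j_i=2^i$ and $T_i=16\pi j_i/\omega$. We construct nested intervals $I_i$ of length at most $2^{-j_i}$ and of some level $k_i\le2j_i$. We begin with $I_0=[-\frac14,\frac14]$ and $k_0=0$.

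Split $I_i$ a total of $2j_i$ times. This gives $4^{j_i}$ subintervals of level $k_i+2j_i\le2j_{i+1}$, whose trajectories separate by time $T_i$. For $N\le4^{j_i}/32$, call $\theta\in I_i$ \emph{$N$-predictable} if
\[
\P_\theta\big(|\bm^N_t-\bm_t(\theta)|<c_0\big)>5/8\qquad\text{for all }t\le T_i .
\]
Two different subintervals cannot both contain an $N$-predictable point. At their separation time the two events above are disjoint, while \eqref{eq:tv} shows that under one law they have probabilities greater than $5/8$ and $5/8-1/4$.

Hence at least half of the subintervals contain no $N$-predictable point for any $N\le4^{j_i}/32$. Let $I_{i+1}$ be the shortest of them. Its length is at most $2\cdot4^{-j_i}2^{-j_i}\le2^{-j_{i+1}}$, as required.

Let $\theta$ be the common point of all the $I_i$. Given $N\ge2$, take the least $i$ with $N\le4^{j_i}/32$. Then $2^{j_i}<32N$, so $T_i\le C\log N$. Since $\theta\in I_{i+1}$, there is a time $t\le T_i$ with
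\[
\E|\bm^N_t-\bm_t(\theta)|^2\ge\tfrac38c_0^2 .
\]
The last assertion of the theorem follows because the average of the $\bar X^i_t$, and that of the $\bar Y^j_t$, each have variance at most $R^2/N$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Here $C$ depends only on the quantities listed in the theorem. Put $\eta=p\bar\sigma^2\le C\gamma\bar\sigma^2$. We take $c_*$ small enough for Lemma~\ref{lm:moments} to apply. We write the estimates for the $X$-particles, and use
\[
\xi^i=X^i-a,\quad\bar\xi^i=\bar X^i-\bar a,\quad\Delta^i=\xi^i-\bar\xi^i,\qquad v=m^X-a,\quad\bar v=\bar m^X-\bar a .
\]
Thus $X^i-\bar X^i=\Delta^i+(a-\bar a)$. Let $\cA(t)$, $\cB(t)$ and $\cC(t)$ be the $L^p(\Omega)$ norms of
\[
\mathbf 1_{\{t<\tau\}}\|\Delta_t\|_p,\qquad\mathbf 1_{\{t<\tau\}}|a_t-\bar a_t|,\qquad\mathbf 1_{\{t<\tau\}}|v_t-\bar v_t|,
\]
in each case taking the larger value over the two populations. Since $\dot a-\dot{\bar a}=\lambda_1(v-\bar v)$, we have
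\begin{equation}\label{eq:B}
\cB(t)\le C\int_0^t\cC(s)\,ds .
\end{equation}

\step{1}{Bounding $\cC$}
Let $w_i$ and $\bar w_i$ be the probability weights proportional to $e^{-\alpha\cE(X^i,M(\nu^Y))}$ and $e^{-\alpha\cE(\bar X^i,\bar b)}$. Then
\[
v-\bar v=\sum_i\bar w_i\Delta^i+\sum_i(w_i-\bar w_i)\xi^i+\sum_i\bar w_i(\bar X^i-\bar m^X).
\]
By \eqref{eq:weights}, the first sum is at most $2\|\Delta\|_p$.

For the second sum, interpolate linearly between the two exponents. The derivative of the weighted average of $\xi$ is its weighted covariance with the difference of the exponents. The interpolated weights satisfy \eqref{eq:weights}, so this sum is at most
\[
4\gamma L\,\|\xi\|_p\Big(\|X-\bar X\|_p+\|Y-\bar Y\|_p+\Big|\frac1{N_2}\sum_j\bar Y^j-\bar b\Big|\Big).
\]

For the third sum, normalize the exponential weights to lie in $[e^{-p/2},1]$. The numerator is then an average of independent centered vectors, and the denominator is at least $e^{-p/2}$. By the Marcinkiewicz--Zygmund inequality, an average of $n$ independent copies of a centered vector $Z$ has $L^p$ norm at most $Cp\,n^{-1/2}\|Z\|_{L^p}$, in any dimension. Here $\|Z\|_{L^p}\le Cg$, by Lemma~\ref{lm:moments} and \eqref{eq:weights}. The same inequality bounds the average of the $\bar Y^j$ above. Since $\|\xi\|_p\le4Rg$ before $\tau$, we conclude that
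\begin{equation}\label{eq:C}
\cC\le2\cA+C\gamma g\,(\cA+\cB)+\ep g,\qquad\text{where }\ep=e^{C\gamma}N^{-1/2}.
\end{equation}

\step{2}{Bounding $\cA$}
We have $\Delta^i_0=0$ and $d\Delta^i=-\lambda_1\Delta^i\,dt+\sigma_1\diag(H^i)\,dW^{X,i}$, where
\[
H^i=\phi_1(\bar X^i)\big(\Delta^i-(v-\bar v)\big)+\big(\phi_1(X^i)-\phi_1(\bar X^i)\big)(\xi^i-v).
\]
Since $|\xi^i-v|\le2R$ and $\|\xi-v\|_p\le3\|\xi\|_p$,
\[
\|H\|_p\le C\|\Delta\|_p+|v-\bar v|+C\|\xi\|_p\,|a-\bar a| .
\]
It\^o's formula and H\"older's inequality give the general bound
\[
\Big\|\int_0^tG_s\,dW_s\Big\|_{L^p}^2\le(p-1)\int_0^t\|G_s\|_{L^p}^2\,ds ,
\]
with the Frobenius norm on matrices. Apply it to $G_s=\sigma_1e^{-\lambda_1(t-s)}\mathbf 1_{\{s<\tau\}}\diag(H^i_s)$ and use exchangeability. This yields
\begin{equation}\label{eq:A}
\cA(t)^2\le C\eta\int_0^te^{-2\lambda_*(t-s)}\big(\cA^2+\cC^2+g^2\cB^2\big)(s)\,ds .
\end{equation}

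\step{3}{Summary}
Let $\hat\cA=\cA/\sqrt g$ and $\Sigma(t)=\sup_{s\le t}(\hat\cA+\cB)(s)$, which is finite. By \eqref{eq:B} and \eqref{eq:C},
\[
\cB(t)\le\Phi(t):=C\int_0^t\sqrt g\,(\gamma\Sigma+\ep)\,ds .
\]
By \eqref{eq:C} and \eqref{eq:A},
\[
\hat\cA(t)^2\le C\eta\int_0^te^{-3\lambda_*(t-s)/2}\big(\hat\cA^2+g(\gamma^2\Sigma^2+\ep^2)\big)(s)\,ds .
\]
For small $c_*$, the first term on the right contributes at most $\frac12\sup_{s\le t}\hat\cA(s)^2$. Hence
\[
\sup_{s\le t}\hat\cA(s)^2\le\Psi(t):=C\eta\int_0^tg\,(\gamma^2\Sigma^2+\ep^2)\,ds .
\]
The function $\Xi=\ep^2+\Phi^2+\Psi$ satisfies $\Sigma^2\le2\Xi$, and therefore
\[
\Xi'\le C(\gamma\sqrt g+\eta\gamma^2g)\,\Xi .
\]
Gr\"onwall's inequality gives $\Xi\le\ep^2\exp(C\gamma+C\gamma^3\bar\sigma^2)$ for all time. Finally, $\E\cD^X(t)$ and $\E\cD^Y(t)$ are each at most $\Sigma(t)^2+4R^2\P(\tau<\infty)$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{s:prf-lower}

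\step{1}{The mean-field limit}
We have $\cE(\cdot,0)=\cE(0,\cdot)=0$, so the origin is a saddle point with value $0$. At any saddle point the odd function $\cE(x^*,\cdot)$ is then nonpositive, which forces $x^*=0$. Likewise $y^*=0$.

The solution of $d\bar X=-\bar X\,dt+\sigma_1\phi_1(\bar X)\bar X\,dW$ is centered, and so is its analogue $\bar Y$. When both means vanish, the weights are constant and both consensus points vanish. By uniqueness, this pair is the mean-field limit. It\^o's formula gives part (1).

\step{2}{Growth of the sampling error}
Write $x_t=M(\nu^X_t)$ and $y_t=M(\nu^Y_t)$. Then
\[
x_t=x_0+\int_0^t(m^X_s-x_s)\,ds+Z^X_t,\qquad\langle Z^X\rangle_t\le4t/N,
\]
and similarly for $y_t$. The weight of an $X$-particle at $x$ is $e^{\gamma y_t(x^3-y_t^2x)}$, and the weights of the $Y$-particles are symmetric to these.

Choose smooth functions below the indicators of $[\frac12,1]$ and $[-1,0]$, each with integral at least $1/5$ under the uniform law. The generator applied to them is bounded by an absolute constant. Their empirical averages have initial fluctuations and martingale parts of variance $O(1/N)$ on $[0,1]$. We can therefore fix $t_0\le c_1/6$ so that, with probability $1-O(1/N)$, both populations satisfy the mass conditions of Lemma~\ref{lm:tilt} throughout $[0,t_0]$.

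By the central limit theorem, the event $x_0,y_0\in[2N^{-1/2},c_1/3]$ has probability bounded below for large $N$. Given the initial positions, Doob's inequality shows that $|Z^X|,|Z^Y|\le N^{-1/2}$ on $[0,t_0]$ with probability at least $1-8t_0$. Let $H$ be the intersection of all these events. Then $\P(H)\ge c$ for $N\ge N_0$.

On $H$ we have $x_t,y_t\le c_1$ for $t\le t_0$. By Lemma~\ref{lm:tilt}, the minimum $n_t=x_t\wedge y_t$ satisfies
\[
n_t\ge N^{-1/2}+c_1\int_0^t\min\{1,\gamma n_s\}\,ds
\]
until it first vanishes, so it does not vanish. Compare it with the solution of the corresponding integral equation. Either that solution grows exponentially on $[0,t_0/2]$, or it has slope $c_1$ on $[t_0/2,t_0]$. With $c_2=c_1t_0/2$, we obtain
\begin{equation}\label{eq:escape}
x_{t_0}\wedge y_{t_0}\ge\min\{c_2,\ N^{-1/2}e^{c_2\gamma}\}\qquad\text{on }H .
\end{equation}
The average of the $\bar X^i_t$ is centered with variance at most $1/N$. Hence $\E\cD^X(t_0)\ge\frac12\E x_{t_0}^2-1/N$, which proves part (2).

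\step{3}{The final output}
Fix $t_1$ with $e^{-t_1}+16e^{-t_1/2}\le0.05$, and let $\ep=c_2/(8t_1+8)$. Consider the following properties, for both populations:
\begin{itemize}
\item $|X^i_t-a_t-e^{-t}X^i_0|\le\ep$ for all $i$ and all $t\le t_1$;
\item $|x_0|\le\ep$, and a fraction at least $\ep/4$ of the $X^i_0$ lie in $[1-\ep,1]$;
\item $\tau=\infty$ in Lemma~\ref{lm:moments}.
\end{itemize}
The quantity in the first line is $\sigma_1e^{-t}$ times a stochastic integral with a bounded integrand. By the exponential martingale inequality, the three properties fail with probability at most $4Ne^{-c'/\bar\sigma^2}+C/N$. Under the hypotheses of part (3), with $c$ small and $N_0,\gamma_0$ large, this is less than $\P(H)/2$, and the minimum in \eqref{eq:escape} equals $c_2$. We work on $H$ and assume the three properties. In particular $|x_t-a_t|,|y_t-b_t|\le2\ep$ for $t\le t_1$.

Put $r^X_t=a_t+e^{-t}$ and $r^Y_t=b_t+e^{-t}$, which approximate the upper edges of the populations. They are at most $1$, and $\dot r^X=m^X-r^X$. At time $t_0$ they are at least $0.999$, and $a,b\ge c_2-2\ep$.

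Consider times $t\in[t_0,t_1]$ up to which $r^X,r^Y\ge0.995$ and $a,b\ge c_2/2$. A fraction at least $\ep/4$ of the $X$-particles lie above $r^X_t-2\ep\ge0.99$. Let $x$ be one of them, and let $x'\le r^X_t-3\ep$ be another particle. We claim that
\[
x^2+xx'+x'^2-y_t^2\ge1/5 .
\]
If $x'\ge1/5$, this follows from $y_t^2\le1$. Otherwise the bound $x'\ge r^X_t-2e^{-t}-\ep$ gives $e^{-t}\ge0.39$, hence $0<y_t\le0.62$, while $x^2+xx'+x'^2\ge\frac34x^2$.

Since $y_t\ge c_2/4$ and $x-x'\ge\ep$, the weight of $x'$ is at most $e^{-\gamma c_2\ep/20}$ times that of $x$. For large $\gamma_0$, it follows that
\[
m^X_t\ge r^X_t-3\ep-(8/\ep)e^{-\gamma c_2\ep/20}\ge r^X_t-4\ep .
\]
Thus $\dot a\ge\dot r^X\ge-4\ep$, and similarly for the $Y$-particles. By the choice of $\ep$, the assumed lower bounds persist up to $t_1$. In particular $a_{t_1}\ge0.995-e^{-t_1}$.

Afterwards, \eqref{eq:weights} and Lemma~\ref{lm:moments} give $|\dot a_t|\le8e^{-t/2}$ and $\|X_t-a_t\|_p\to0$. All the $X$-particles therefore converge to a common limit, which is at least $0.995-0.05$. The same holds for the $Y$-particles. \qed

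\section{Proof of auxiliary results}\label{s:aux}

\subsection{The lemma on exploration}

\begin{proof}[Proof of Lemma~\ref{lm:explore}]
Write $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$, and let
\[
\cL_t=\sum_{j=1}^d\Big(-\lambda(x_j-m^j_t)\,\partial_j+\frac{\sigma^2}2\phi(x)^2(x_j-m^j_t)^2\,\partial_j^2\Big)
\]
be the generator of \eqref{eq:driven}. We use test functions $\varphi_t$ that are either fixed or translated along an adapted Lipschitz path. For these,
\begin{equation}\label{eq:ito}
d\langle\varphi_t,\mu_t\rangle=\langle(\partial_t+\cL_t)\varphi_t,\mu_t\rangle\,dt+dZ_t,\qquad d\langle Z\rangle_t\le\frac CN\,dt .
\end{equation}
The bound on $\langle Z\rangle$ uses only the independence of the Brownian motions, so it holds however $m$ depends on the particles.

A continuous martingale with quadratic variation at most $C/N$ exceeds a fixed level in absolute value with probability at most $2e^{-cN}$. Hoeffding's inequality gives a bound of the same form for initial averages. The event $G_k$ is the intersection of a fixed finite number of such events, which are specified below. For $N=\infty$, the martingales and the initial fluctuations are absent.

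\step{1}{The mean}
Taking $\varphi(x)=x$ gives
\[
M(\mu_t)-a_t=e^{-\lambda t}(M(\mu_0)-a_0)+e^{-\lambda t}\int_0^te^{\lambda t'}\,dZ_{t'} .
\]
Up to time $(k+1)T$, the martingale $e^{-\lambda kT}\int_0^te^{\lambda t'}dZ_{t'}$ has quadratic variation at most $C/N$, uniformly in $k$. This proves (a).

\step{2}{Moving test functions}
Let $r\le\min\{1/4,\,s/(3\sqrt d)\}$ be the reciprocal of an integer. Define
\[
\chi(\zeta)=\cos\Big(\frac{\pi\zeta}{2r}\Big)\mathbf 1_{\{|\zeta|\le r\}},\qquad
\psi(x)=\prod_j\chi(x_j)^3,\qquad
\Gamma=r\mathbb Z^d\cap[-20d,20d]^d .
\]
Then $\psi\in C^2$, and
\begin{equation}\label{eq:cover}
\sum_{g\in\Gamma}\psi(x-g)\ge8^{-d/2}\qquad\text{on }[-20d,20d]^d .
\end{equation}
Every ball in \eqref{eq:mass} contains the support of some $\psi(\cdot-g)$. It suffices to bound $\langle\psi(\cdot-g),\mu_t\rangle$ from below for all $g\in\Gamma$.

Call a Lipschitz path $o_t\in[-20d,20d]^d$ \emph{safe} if, for each $j$ and almost every $t$, we have $|\dot o^j_t|\le20d$, and $\dot o^j_t=0$ unless $|o^j_t-m^j_t|\ge1/2$. We claim that along a safe path,
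\begin{equation}\label{eq:barrier}
(\partial_t+\cL_t)\,\psi(\cdot-o_t)\ge-K\,\psi(\cdot-o_t),\qquad K=C_1/\sigma^2,
\end{equation}
where $C_1$ depends only on $\lambda,B,r$.

On the support of the test function we have $\phi=1$. Put $\xi=x_j-m^j_t$. If $\dot o^j_t\ne0$, then $|\xi|\ge1/4$ on this support. The coefficient of $\partial_j$ is therefore at most $\Lambda|\xi|$ in absolute value, with $\Lambda=\lambda+80d$. Inside the support, $(\chi^3)''=6\chi\chi'^2-3(\pi/2r)^2\chi^3$. The $j$-th factor thus contributes at least
\[
-3\Lambda\chi^2|\xi\chi'|+3\sigma^2\chi|\xi\chi'|^2-\frac{3\pi^2\sigma^2\xi^2}{8r^2}\chi^3
\ \ge\ -\Big(\frac{3\Lambda^2}{4\sigma^2}+\frac{3\pi^2\sigma^2\xi^2}{8r^2}\Big)\chi^3 .
\]
As $\xi$ is bounded and $\sigma^2\le2\lambda$, this proves \eqref{eq:barrier}.

By \eqref{eq:ito}, an adapted path that is safe on $[t_0,t]$ satisfies
\begin{equation}\label{eq:transport}
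e^{K(t-t_0)}\langle\psi(\cdot-o_t),\mu_t\rangle\ge\langle\psi(\cdot-o_{t_0}),\mu_{t_0}\rangle+\int_{t_0}^te^{K(t'-t_0)}\,dZ_{t'} .
\end{equation}
Constant paths are always safe. Since $\bar\nu_0\ge\frac12\Unif(B)$, the initial averages $\langle\psi(\cdot-g),\mu_0\rangle$ are bounded below by a positive constant, outside an exceptional event. Require the martingale in \eqref{eq:transport} to stay below half of that constant in absolute value on $[0,3T]$. This proves (b) for $k\le2$.

\step{3}{Gathering mass in the cube}
Now let $k\ge3$, and suppose that $m$ sweeps the three preceding windows. Put $\ell(x)=\sum_j(1+x_j^2)^{1/2}$, and let $T$ be so large that $e^{-\lambda T}\max_B\ell\le d$. For $|m^j|\le2$ we have
\[
-\frac{(x_j-m^j)x_j}{(1+x_j^2)^{1/2}}\le-(1+x_j^2)^{1/2}+3,\qquad
\frac{(x_j-m^j)^2}{(1+x_j^2)^{3/2}}\le5 .
\]
Hence $\cL_t\ell\le\lambda(8d-\ell)$ on $J_{k-3}$. Allowing the martingale term to contribute at most $d$, we get $\langle\ell,\mu_{t_0}\rangle\le10d$ at time $t_0=(k-2)T$.

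By Markov's inequality, at least half of the mass is then in $[-20d,20d]^d$. By \eqref{eq:cover}, some $g_0\in\Gamma$ satisfies
\[
\langle\psi(\cdot-g_0),\mu_{t_0}\rangle\ge q_0:=\frac{8^{-d/2}}{2|\Gamma|}.
\]

\step{4}{Carrying mass to the target}
For each pair $(g_0,g)\in\Gamma^2$, define for $t\in[t_0,(k+1)T]$
\begin{align*}
A^j_t&=\big|\{t'\in J_{k-2}:t'\le t,\ \sgn(g_0^j)\,m^j_{t'}\le-1/2\}\big|,\\
\tilde A^j_t&=\big|\{t'\in J_{k-1}:t'\le t,\ \sgn(g^j)\,m^j_{t'}\le-1/2\}\big|,\\
o^j_t&=g_0^j\,(1-A^j_t)_++g^j\min\{1,\tilde A^j_t\}.
\end{align*}
This path is adapted and Lipschitz, whether or not $m$ sweeps. We may therefore include in $G_k$ the requirement that, for all pairs, the martingale in \eqref{eq:transport} stays below $q_0/2$ in absolute value.

When $m$ sweeps, the path goes from $g_0$ to $0$ during $J_{k-2}$, goes from $0$ to $g$ during $J_{k-1}$, and rests at $g$ during $J_k$. A coordinate moves only while $m^j$ is on the opposite side of $0$ and $|m^j|\ge1/2$. The path is thus safe. With $g_0$ from Step 3, the bound \eqref{eq:transport} gives
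\[
\langle\psi(\cdot-g),\mu_t\rangle\ge\tfrac12q_0e^{-3KT}\qquad(t\in J_k,\ g\in\Gamma).
\]
Since $K=C_1/\sigma^2$ and $\sigma^2\le2\lambda$, this is at least $e^{-C_0/\sigma^2}$ for a suitable $C_0$.
\end{proof}

\subsection{Technical lemmata}

\begin{proof}[Proof of Lemma~\ref{lm:moments}]
Let $\xi^i=X^i-a$ and $v=m^X-a$. Then $|\xi^i|\le2R$ and
\[
d\xi^i=-\lambda_1\xi^i\,dt+\sigma_1\phi_1(X^i)\diag(\xi^i-v)\,dW^{X,i}.
\]
For $p\le q\le2p$, the bound \eqref{eq:weights} gives $\|\xi-v\|_q\le3\|\xi\|_q$. By It\^o's formula and H\"older's inequality, the drift of $\|\xi\|_q^q$ is at most
\[
\Big(-q\lambda_1+\frac92q^2\sigma_1^2\Big)\|\xi\|_q^q\le-\frac34q\lambda_1\|\xi\|_q^q .
\]
Thus $\E\|\xi_t\|_q^q\le(2R)^qe^{-3q\lambda_1t/4}$. The same computation for the mean-field law gives the first assertion.

With $q=p$, we also obtain $e^{p\lambda_1t/2}\|\xi_t\|_p^p\le(2R)^p+Z_t$, where the martingale $Z$ satisfies
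\[
\E\langle Z\rangle_\infty\le\frac{9p^2\sigma_1^2}{N_1}\int_0^\infty e^{p\lambda_1t}\,\E\|\xi_t\|_{2p}^{2p}\,dt
\le\frac{18p\sigma_1^2}{\lambda_1N_1}(2R)^{2p}\le\frac{(2R)^{2p}}{N_1}.
\]
By Doob's inequality, $Z$ reaches $(2R)^p$ with probability at most $1/N_1$. Let $\tau$ be the first time that $Z$, or its analogue for the $Y$-particles, reaches this level.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tilt}]
Put $s=\gamma y$, $h(x)=x^3-y^2x$ and $Z_+=\int_{[1/2,1]}w\,d\mu$. We have $h\le h(\frac12)$ on $[-1,\frac12]$ and $h\ge h(\frac12)$ on $[\frac12,1]$. Hence $w(\frac12)\le8Z_+$ and $\int w\,d\mu\le9Z_+$. The quantity to be bounded equals
\[
\frac1{\int w\,d\mu}\iint_{x>x'}(x-x')\big(w(x)-w(x')\big)\,\mu(dx)\mu(dx').
\]

If $x\ge1/2$ and $x'\le0$, then $h(x)-h(x')\ge1/10$. These pairs contribute at least
\[
\tfrac1{16}(1-e^{-s/10})Z_+\ge\tfrac1{176}\min\{1,s\}Z_+
\]
to the double integral.

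Since $h(x)-h(x')=(x-x')(x^2+xx'+x'^2-y^2)$, the integrand can be negative only if $|x|,|x'|\le2c_1$. There $|h|\le8c_1^3$, so $|w(x)-w(x')|\le w(\frac12)\min\{1,s\}$. The negative contribution is at most $32c_1\min\{1,s\}Z_+$ in absolute value. The claim follows from $\frac19(\frac1{176}-32c_1)\ge c_1$.
\end{proof}

\end{document}
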